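# THE PRICE OF MARKOV POLICIES FOR FRACTIONAL MOMENTS AND PEAK COST IN NEGATIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A negative dynamic programming problem consists of Borel sets $S$ and $A$ of states and actions, a law of motion $q$, and a finite Borel cost $c(s,a,s')\ge 0$. A policy and an initial distribution produce a random sequence of costs $c_1,c_2,\dots$. A policy may use the whole history, whereas a Markov policy uses only the present state and the number of the stage.

Strauch [11] proved that, for a given initial distribution, a non-random Markov policy can match the expected total cost of any policy. We ask how much of this survives when the sum of the costs is replaced by

$$R=\Big(\sum_n c_n^{\gamma}\Big)^{1/\gamma},\qquad 1\le\gamma\le\infty .$$

Put $\alpha=1/\gamma$. There are three cases.

(a) *Total cost*, $\gamma=1$. This is Strauch's criterion.

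(b) *Fractional moments*, $1<\gamma<\infty$. If we take $c^\gamma$ as the cost and call its total $C$, then $ER=EC^\alpha$. This criterion can distinguish between policies even when all have infinite expected cost.

(c) *Peak cost*, $\gamma=\infty$. Here $R=\sup_n c_n$ and $\alpha=0$.

Over $N$ stages, Strauch's theorem and Hölder's inequality show that Markov policies lose at most a factor $N^{1-\alpha}$. We determine the worst possible loss, over both finite and infinite horizons, up to absolute constants.

Our main results are as follows. Over $N$ stages the worst loss is of the order $(1+\log N)^{1-\alpha}$ (Theorems 4.2 and 5.1).

For the infinite horizon, let $\xi\ge0$ be a random variable with finite positive mean, and put

$$b_k=2^kP(\xi>2^k),\qquad b=\sum_{k\in\mathbb Z}b_k,\qquad H(\xi)=\sum_{k:\,b_k>0}b_k\Big(1+\log\frac b{b_k}\Big)^{1-\alpha}.$$

Logarithms are to base 2. The $b_k$ describe how the mean of $\xi$ is spread over the dyadic scales. In case (c), $H/b-1$ is the entropy of that spread.

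If $R$ is stochastically at most $\xi$ under some policy, then a Markov policy has $ER\le33H(\xi)$ (Theorem 4.1). For every such $\xi$ there is a problem in which this bound is attained up to an absolute constant (Theorem 5.2). So a bound $\xi$ guarantees a Markov policy of finite expectation, in all problems, if and only if $H(\xi)<\infty$.

In particular, for each $0<\alpha<1$, a policy can have $EC^\alpha<\infty$ while every random Markov policy has $EC^\alpha=\infty$. The same is true of the expected peak cost. An extra factor $(\log\log R)^{1-\alpha}$ in the moment hypothesis prevents this, and no factor of smaller order does (Corollary 5.1). The examples have countably many states, two actions and a fixed initial state, and every policy terminates.

It is well known that non-additive criteria may require memory. Exponential utility is an exception [4], while general utilities [1] and maxima [12] are treated by adjoining the running total or maximum to the state. Strict inferiority of Markov policies is shown for mean-variance criteria in [8]. A constant-factor gap for the best of several runs is given in [9]. For the criterion of visiting a set infinitely often, Markov policies can fail completely [6]. For cases (b) and (c) we know of no earlier example with unbounded loss, and of no earlier logarithmic upper bound.

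The upper bounds use three borrowed ideas. The first is to switch between policies by comparing their values, as in Eaton and Zadeh [3] and in Theorems 6.2 and 9.3 of [11]. The second is to view a concave cost as a sequence of rent-or-buy decisions [7]. The third is to average over thresholds with exponential weights, as in the rent-or-buy algorithm of [5]. The new step is to remove the memory one scale at a time, by solving an optimal stopping problem at each scale (Section 3). Sums of the form $H$, with $\alpha=0$, also arise in adding weak type inequalities [10].

**2. Definitions and notation.** Policies and functions are Borel measurable, as in [11]. A *Markov policy* is non-random unless it is called *random*. A *semi-Markov* policy may also use the initial state. This is no help when the initial state is fixed, so our lower bounds apply to random semi-Markov policies as well.

We write $p$ for the initial distribution, $pu$ for $\int u\,dp$, and $E_\pi$ for expectation under $p$ and $\pi$. The quantity $R_N$ is defined like $R$ from $c_1,\dots,c_N$. For $t>0$ the powers of 2 less than $t$ have a sum between $t$ and $2t$, so

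$$E\xi\le b\le 2E\xi. \tag{2.1}$$

We use one result from the literature, Theorem 4.3 of [11]. See also [2] for the reduction to random Markov policies.

**THEOREM 2.1** (Strauch). *Suppose the expected cost of each action at each state is finite. For any policy $\pi$ and any $p$, there is a Markov policy $\sigma$ with $E_\sigma\sum c_n\le E_\pi\sum c_n$.*

**3. Combining policies with set-up charges.** In this section $X$ is a Borel set, and functions on $X$ take values in $[0,\infty]$. We first record a standard fact about optimal stopping.

**LEMMA 3.1.** *Let $P$ be a Markov kernel on $X$, let $r$ and $U$ be functions, and put $Tu=r+Pu$. For $\rho\ge0$ there is a least function $Z_\rho$ satisfying*

$$Z_\rho\ge\min(TZ_\rho,\ \rho+U),$$

*and it satisfies this with equality. Let $e_\rho(x)$ be the probability that the chain started at $x$ is ever in the set $\{Z_\rho=\rho+U\}$. Then for all $\rho'\ge0$,*

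$$Z_{\rho'}+\rho e_\rho\le Z_\rho+\rho' e_\rho .$$

PROOF. Iterate $u\mapsto\min(Tu,\rho+U)$ from $0$. The iterates increase and lie below every solution of the inequality. By monotone convergence their limit satisfies the equation.

Let $D=\{Z_\rho=\rho+U\}$. Let $v_{\rho'}$ be the expected cost of paying $r$ until the chain is in $D$, and then paying $\rho'+U$ and stopping. This is the least function $v$ that equals $\rho'+U$ on $D$ and $Tv$ off $D$. Hence $Z_{\rho'}\le v_{\rho'}$ and $v_\rho\le Z_\rho$. Finally, $v_{\rho'}+\rho e_\rho=v_\rho+\rho'e_\rho$. □

Now suppose that for each *mode* $k=0,1,\dots$ we have a kernel $P_k$, a function $r_k$, and the operator $T_ku=r_k+P_ku$. Let

$$0<w_0\le w_1\le\cdots\to\infty,\qquad L_k\in\{2,3,\dots\},\qquad F_k=L_kw_k. \tag{3.1}$$

A *labeling* is a measurable map $\ell$ from $X$ to the modes. It defines a chain $x_1,x_2,\dots$, with initial distribution $p$, which moves from $x$ according to $P_{\ell(x)}$. Put $T_\ell u(x)=T_{\ell(x)}u(x)$ and

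$$I(\ell)=E\sum_n r_{\ell(x_n)}(x_n),\qquad B(\ell)=E\sup_n w_{\ell(x_n)} .$$

The next theorem compares a labeling with a controller who remembers his mode and pays a fee $F_{k+1}$ to pass from mode $k$ to mode $k+1$. The function $U_k$ may be thought of as his remaining cost in mode $k$.

**THEOREM 3.1.** *Suppose $pU_0<\infty$ and*

$$U_k\ge\min(T_kU_k,\ F_{k+1}+U_{k+1}),\qquad k\ge0. \tag{3.2}$$

*Then there is a labeling $\ell$ with the following properties.*

(a) $I(\ell)+B(\ell)\le (w_0+pU_0)\prod_{k\ge1}(1-2^{1-L_k})^{-1}$.

(b) *Suppose also that $w_{k+1}=2w_k$ and $L_k=L$ for all $k$. Suppose that under every labeling $U_0(x_n)=0$ almost surely for $n>m$, and that $2^{L-1}-1\ge2m(L-1)$. Then $I(\ell)+B(\ell)\le w_0+2\,pU_0$.*

PROOF. We construct labelings $\ell_k\le k$ and functions $Y_0\ge Y_1\ge\cdots$ such that

$$Y_k\ge\min(T_{\ell_k}Y_k,\ F_{k+1}+U_{k+1}). \tag{3.3}$$

Begin with $\ell_0=0$ and $Y_0=U_0$.

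Given $\ell_{k-1}$ and $Y_{k-1}$, write $w=w_k$ and $L=L_k$, and apply Lemma 3.1 with $T=T_{\ell_{k-1}}$ and $U=U_k$. By (3.3), $Z_{iw}\le Y_{k-1}$ for $1\le i\le L$. The numbers $y_i=pZ_{iw}$ are therefore finite, and the lemma gives

$$w\,pe_{iw}\le y_i-y_{i-1}\quad(2\le i\le L),\qquad y_L-y_1\le(L-1)w\,pe_w. \tag{3.4}$$

Since

$$\sum_{i=2}^L2^{i-2}(2y_i-y_{i-1})=2^{L-1}y_L-y_1,$$

and the weights $2^{i-2}$ sum to $2^{L-1}-1$, some $i\in\{2,\dots,L\}$ satisfies

$$y_i+w\,pe_{iw}\le y_L+\delta_k,\qquad\text{where}\quad \delta_k=\frac{y_L-y_1}{2^{L-1}-1}. \tag{3.5}$$

For this $i$ put $Y_k=Z_{iw}$ and $D_k=\{Y_k=iw+U_k\}$. Let $\ell_k=k$ on $D_k$, and $\ell_k=\ell_{k-1}$ elsewhere.

We verify (3.3). Off $D_k$ we have $Y_k=T_{\ell_k}Y_k$. At a point of $D_k$, (3.2) gives either $Y_k\ge F_{k+1}+U_{k+1}$ or

$$Y_k\ge iw+T_kU_k=T_k(iw+U_k)\ge T_kY_k .$$

The last step uses the fact that $Y_k\le iw+U_k$ everywhere.

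The chains of $\ell_k$ and $\ell_{k-1}$ agree until they enter $D_k$, and no label exceeds $k$. Thus $B(\ell_k)\le B(\ell_{k-1})+w\,pe_{iw}$. Writing $\Phi_k=pY_k+B(\ell_k)$, we obtain from (3.5)

$$\Phi_k\le\Phi_{k-1}+\delta_k,\qquad \Phi_0=w_0+pU_0. \tag{3.6}$$

We now pass to the limit. Let $\kappa(x)$ be the least $k$ with $Y_k(x)<w_{k+1}$. It is finite exactly where $Y=\inf_k Y_k$ is finite. Since $Y_k\ge w_k$ on $D_k$, the point $x$ lies in no $D_k$ with $k>\kappa(x)$. Put $\ell(x)=\ell_{\kappa(x)}(x)$ if $\kappa(x)<\infty$, and $\ell(x)=0$ otherwise. By (3.3),

$$\ell_j(x)=\ell(x)\quad\text{and}\quad Y_j(x)\ge T_\ell Y_j(x)\qquad\text{whenever } j\ge\kappa(x). \tag{3.7}$$

It follows that $Y\ge T_\ell Y$ everywhere. Hence $I(\ell)\le pY$, and the chain of $\ell$ almost surely stays in $\{\kappa<\infty\}$. By (3.7) this chain satisfies

$$E\big[\max_{n\le n_0}w_{\ell(x_n)};\ \kappa(x_n)\le j\text{ for all }n\le n_0\big]\le B(\ell_j).$$

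Letting $j$ and then $n_0$ tend to infinity gives $B(\ell)\le\liminf B(\ell_j)$. Therefore

$$I(\ell)+B(\ell)\le\liminf\Phi_j .$$

Part (a) follows from (3.6), since $\delta_k\le\Phi_{k-1}/(2^{L_k-1}-1)$.

For (b), consider the chain of $\ell$, and let $K_0=0$ and $K_n=\max_{i\le n}\kappa(x_i)$. By hypothesis $\kappa(x_n)=0$ for $n>m$. At step $k$ of the construction, the stopping set for the price $w_k$ is contained in $\{Y_{k-1}\ge w_k\}=\{\kappa\ge k\}$. Off this set $\ell_{k-1}=\ell$. So (3.4) gives

$$\delta_k\le\frac{L-1}{2^{L-1}-1}\,w_kP(K_m\ge k)\le\frac{w_kP(K_m\ge k)}{2m}. \tag{3.8}$$

Put $W_n=Y_{K_{n-1}}(x_n)$. By (3.7),

$$W_n\ge Y_{K_n}(x_n)\ge E(W_{n+1}\mid x_1,\dots,x_n),$$

so $EW_n\le pU_0$. If $K_n>K_{n-1}$, then $W_n\ge Y_{K_n-1}(x_n)\ge w_{K_n}$. Applying this at the last increase of $K_n$, if there is one, we find

$$\sum_{k=1}^{K_m}w_k\le2\sum_{n\le m}W_n .$$

With (3.8) this gives $\sum\delta_k\le pU_0$, and (b) follows from (3.6). □

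**4. Markov policies are nearly enough.** We return to the original problem and keep the numbers (3.1). Let $h_0\ge h_1\ge\cdots\ge 0$ be finite functions on $[0,\infty)$. We call $h_k(c)$ the *rent* for the cost $c$ in mode $k$.

**LEMMA 4.1.** *Let $\pi$ be a policy. Let $k_1\le k_2\le\cdots$ be modes, with $k_n$ a function of $c_1,\dots,c_n$, and suppose*

$$\Gamma=E_\pi\sum_nh_{k_n}(c_n)+\sum_{k\ge1}F_kP_\pi(\sup_nk_n\ge k)<\infty .$$

(a) *There is a Markov policy $\sigma$ with*

$$E_\sigma\inf_k\Big[w_k+\sum_nh_k(c_n)\Big]\le(w_0+\Gamma)\prod_{k\ge1}(1-2^{1-L_k})^{-1}.$$

(b) *Suppose $n$ is restricted throughout to $n\le N$, and that $w_{k+1}=2w_k$ and $L_k=2\lceil\log N\rceil+6$ for all $k$. Then the right side may be replaced by $w_0+2\Gamma$.*

PROOF. We split each stage in two. Let $X$ consist of the points $(n,s)$ and $(n,s,a,s')$. From $(n,s)$, action $a$ leads to $(n,s,a,s')$, with $s'$ chosen by $q(\cdot\mid s,a)$. From there every action leads to $(n+1,s')$. We again write $q$ for this law of motion, and we regard $p$ as a distribution on the points $(1,s)$. Put $r_k(n,s)=0$ and $r_k(n,s,a,s')=h_k(c(s,a,s'))$. Let $G_k=F_1+\dots+F_k$, with $G_0=0$.

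Consider the negative problem with states $(x,k)$ and actions $(a,j)$, started in mode 0. The new mode is $k'=\max(k,j)$, the point $x$ moves by $q$, and the cost is $G_{k'}-G_k+r_{k'}(x)$. The policy $\pi$, with the modes $k_n$, has expected cost $\Gamma$. By Theorem 2.1 some Markov policy does at least as well.

Since $x$ records the stage, this policy is given by functions of the state. At $(x,i)$ it chooses an action $f_i(x)$ and a new mode $j_i(x)\ge i$. Let $V_i(x)$ be $G_i$ plus its expected cost from $(x,i)$. Then

$$V_i(x)=r_j(x)+\int V_j\,dq(\cdot\mid x,f_i(x)),\qquad j=j_i(x).$$

Let $g_j(x)$ be the first of $f_0(x),\dots,f_j(x)$ that minimizes $\int V_j\,dq(\cdot\mid x,a)$ among these actions, and let $P_j$ be the kernel of $g_j$. Then $V_i\ge\inf_{j\ge i}T_jV_j$. Define

$$U_k=\inf_{j\ge k}T_jV_j-G_k .$$

We have $0\le U_k\le V_k-G_k$, so that $pU_0\le\Gamma$ and

$$U_k=\min(T_kV_k-G_k,\ F_{k+1}+U_{k+1})\ge\min(T_kU_k,\ F_{k+1}+U_{k+1}).$$

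Let $\ell$ be the labeling of Theorem 3.1. Let $\sigma$ take action $g_{\ell(n,s)}(n,s)$ in state $s$ at stage $n$. On a path whose largest label is $k$, the rent paid is at least $\sum_nh_k(c_n)$, because the functions $h_k$ decrease in $k$. On a path with unbounded labels, $\sup_n w_{\ell(x_n)}=\infty$. Hence the expectation in (a) is at most $I(\ell)+B(\ell)$, and (a) follows.

For (b), take $r_k=0$ at all points with $n>N$. After constructing $U_k$, replace it by 0 at those points, which preserves (3.2). Now apply Theorem 3.1(b) with $m=2N$. Its condition holds because $2^{L-1}\ge32N^2$ and $L-1\le2N+3$. □

To apply the lemma to $R$, take

$$h_k(c)=c^\gamma/w_k^{\gamma-1}\quad(\gamma<\infty),\qquad h_k(c)=c\,1_{\{c>w_k\}}\quad(\gamma=\infty).$$

If $R>w_k$, then $R\le\sum_n h_k(c_n)$. Thus

$$R\le\inf_k\Big[w_k+\sum_nh_k(c_n)\Big]. \tag{4.1}$$

Put $t_k=L_k^\alpha w_k$, and let $k_n$ be the least $k$ with $R_n\le t_k$. The total rent paid in mode $k$ is at most $t_k^\gamma/w_k^{\gamma-1}=F_k$ if $\gamma<\infty$, and is 0 if $\gamma=\infty$. A mode $k\ge1$ is reached or passed only if $R>t_{k-1}$. So

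$$\Gamma\le F_0+2\sum_{k\ge1}F_kP_\pi(R>t_{k-1}). \tag{4.2}$$

Both inequalities also hold over $N$ stages, with $R_N$ for $R$. In the next two proofs we number the modes from a large negative integer $k_*$ instead of from 0.

**THEOREM 4.1.** *Let $0<E\xi<\infty$, and suppose $P_\pi(R>t)\le P(\xi>t)$ for all $t\ge 0$. Then there is a Markov policy $\sigma$ with $E_\sigma R\le33H(\xi)$.*

PROOF. We may assume $H=H(\xi)<\infty$. Let $\lambda_k=3+\lceil\log(b/b_k)\rceil$, with $\lambda_k=\infty$ if $b_k=0$. Note that $\lambda_k=O(|k|)$ as $k\to-\infty$. Put

$$L_k=\min_{j\le k}(\lambda_j+k-j),\qquad w_k=2^{k+1}L_k^{-\alpha}.$$

Then $t_k=2^{k+1}$ and $F_k=2^{k+1}L_k^{1-\alpha}$. Since $L_k\ge3$ and $L_{k+1}\le L_k+1$, we have $w_{k+1}\ge\frac32w_k$, so (3.1) holds. Also

$$\sum_k2^{1-L_k}\le4\sum_j2^{-\lambda_j}\le\tfrac12,$$

so the product in Lemma 4.1(a) is at most 2.

Since $L_k\le4(1+\log(b/b_k))$, (4.2) gives

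$$\Gamma\le F_{k_*}+4\sum_k b_kL_k^{1-\alpha}\le F_{k_*}+16H .$$

By (4.1) and the lemma, $E_\sigma R\le4F_{k_*}+32H$. Finally, $F_{k_*}\to0$ as $k_*\to-\infty$. □

**THEOREM 4.2.** *For any $\pi$, $p$ and $N$, there is a Markov policy $\sigma$ with*

$$E_\sigma R_N\le129\,(1+\log N)^{1-\alpha}E_\pi R_N .$$

PROOF. If $E_\pi R_N=0$, apply Theorem 2.1 to the cost $\min(c,1)$ over $N$ stages, with the stage recorded in the state. So suppose $0<E_\pi R_N<\infty$. Take $L=2\lceil\log N\rceil+6$, which is at most $8(1+\log N)$, and $w_k=2^{k+1}L^{-\alpha}$. By (4.2) and (2.1),

$$\Gamma\le F_{k_*}+8L^{1-\alpha}E_\pi R_N .$$

Lemma 4.1(b) gives $E_\sigma R_N\le3F_{k_*}+16L^{1-\alpha}E_\pi R_N$. Choose $k_*$ sufficiently negative. □

**5. Markov policies are not enough.** All our lower bounds come from one example, a succession of ladders. On each ladder a rare arrival at the top would like to walk to the bottom. His route passes through the rungs of the much more frequent lower arrivals, who would like to leave at once.

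**EXAMPLE 5.1.** Let $k_1<\dots<k_M$ be integers, with $M\ge8$. Put $d=\lfloor\frac13\log M\rfloor$, so that $8^d\le M$ and $d\ge\frac16\log M$. Let $\mu_i=2^{-i}$ for $1\le i<d$, and let $\mu_d=2^{1-d}$. These numbers sum to 1, and

$$\sum_{i\ge l}\mu_i\le2\mu_l\quad(1\le l\le d),\qquad \bar\mu=\sum_i i\mu_i\in[1,2). \tag{5.1}$$

Put $w_j=d^{-\alpha}2^{k_j}$ and $J_j=\bar\mu w_j/4$.

There is a free absorbing terminal state, and there are *entrances* $1,\dots,M$. At an entrance $j>M-d$ we pay $J_j$ and move to the terminal state.

An entrance $j\le M-d$ leads to its own ladder, with rungs $1,\dots,d$. Rung 0 means the terminal state. Chance selects $i$ with probability $\mu_i$, and we move at no cost to rung $i$ by way of $d-i$ waiting states. At rung $i$ there are two actions.

*Step:* pay $w_j$ and move to rung $i-1$.

*Jump:* pay nothing, move to entrance $j+d$ with probability $iw_j/(4J_{j+d})$, and otherwise terminate.

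The jump probability is at most $d2^{-d}\le\frac12$. Away from the rungs the two actions have the same effect. From any entrance the process terminates within $2M+1$ stages.

Because of the waiting states, rung $i$ can be visited only $d-i+1$ stages after the entrance. The number of the stage therefore does not reveal how the rung was reached. Padding is used for the same purpose in [6].

**LEMMA 5.1.** *Starting from entrance $j$, every random Markov policy has $ER\ge J_j$.*

PROOF. This is clear for $j>M-d$, and we proceed by downward induction.

Each rung has only one possible time of visit. We may therefore make the policy's random choices on ladder $j$ in advance, independently of the rung selected by chance. Condition on the set $Q$ of rungs at which it steps. Starting from rung $i$, the process descends to the highest rung $i'\le i$ not in $Q$, where $i'=0$ is allowed.

If the process then reaches entrance $j+d$, the policy continues as a random Markov policy. The conditional expectation of $R$ is then at least $J_{j+d}$, since earlier costs can only increase $R$. With probability at least $\frac12$ the process terminates instead, and then $R\ge w_j$ if $i\in Q$. Hence

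$$E(R\mid Q)\ge\frac{w_j}4\Big(\sum_i\mu_i\,i'+2\sum_{i\in Q}\mu_i\Big).$$

Now $i-i'$ is at most the number of $l\in Q$ with $l\le i$. By (5.1),

$$\sum_i\mu_i(i-i')\le\sum_{l\in Q}\sum_{i\ge l}\mu_i\le2\sum_{l\in Q}\mu_l .$$

Thus $E(R\mid Q)\ge\bar\mu w_j/4=J_j$. □

Let $\pi$ be the policy that steps at the top rung and at any rung reached by a step, and jumps otherwise. It needs to remember only the preceding state. Under $\pi$, costs are paid at no more than one index $j$. If they are paid at $j$, then $R\le2^{k_j}$, because $d^\alpha w_j=2^{k_j}$ and $J_j\le2^{k_j}$.

**LEMMA 5.2.** *For each $u>0$ there is a measure $\nu$ on the entrances, of total mass at most $ud\sum_j2^{-k_j}$, with the following properties when it is used as the initial measure.*

(a) *Under $\pi$, the event that costs are paid at index $j$ has measure at most $u2^{-k_j}$.*

(b) *Under every random Markov policy, the integral of $R$ is at least $uM(\log M)^{1-\alpha}/72$.*

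PROOF. Put $z=ud^{1-\alpha}/4$. Give each entrance $j\le M/2$ the mass $z/J_j$, which is at most $ud2^{-k_j}$. By Lemma 5.1 the integral in (b) is at least $z\lfloor M/2\rfloor\ge uMd^{1-\alpha}/12$. This proves (b).

Let $\theta=d\mu_d/\bar\mu$, so that $d2^{-d}\le\theta\le1$. Under $\pi$, the probability of going from entrance $j$ to entrance $j+d$ is

$$\frac{w_j}{4J_{j+d}}\sum_{i<d}i\mu_i=(1-\theta)\frac{J_j}{J_{j+d}} .$$

Hence, if $v_j$ is the measure of the event that entrance $j$ is visited,

$$J_jv_j=z\sum_{i\ge0:\ 1\le j-id\le M/2}(1-\theta)^i\le z/\theta .$$

For $j\le M-d$, costs are paid at $j$ on an event of measure $\mu_dv_j\le z\mu_d/(\theta J_j)$.

For $j>M-d$, every $i$ in the sum exceeds $M/(2d)-1$, which is at least $2^d$ because $M\ge8^d\ge2d(2^d+1)$. Since $(1-\theta)^{2^d}\le e^{-d}\le\mu_d$, we get $v_j\le z\mu_d/(\theta J_j)$.

In both cases the bound equals $4z/(dw_j)=u2^{-k_j}$. □

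Suppose we are given finitely or countably many copies of the example, whose measures $\nu$ have total mass at most 1. We *join* them by adding an initial state, from which the process moves at no cost according to these measures and terminates with the remaining probability. The bounds of Lemma 5.2 then add.

**THEOREM 5.1.** *For every $N$ there is a finite problem, with two actions and a fixed initial state, and a policy $\pi$ with $0<E_\pi R_N<\infty$, such that every random Markov policy $\sigma$ has*

$$E_\sigma R_N\ge\tfrac1{144}(1+\log N)^{1-\alpha}E_\pi R_N .$$

PROOF. For $N<18$ a problem without choices will do. Otherwise take one copy of the example, with $M=\lfloor N/2\rfloor-1$, $k_j=j$ and $u$ small. With the initial state added, it terminates within $N$ stages. Lemma 5.2(a) gives $E_\pi R_N\le uM$. Now use Lemma 5.2(b) and the inequality $M^2\ge2N$. □

**THEOREM 5.2.** *Let $0<E\xi<\infty$. There is a problem with countably many states, two actions and a fixed initial state, in which every policy terminates, such that*

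(a) *some policy has $P(R>t)\le P(\xi>t)$ for all $t\ge0$;*

(b) *every random Markov policy has $ER\ge H(\xi)/30000$, where the right side may be infinite.*

PROOF. Let $\eta_k$ be the $k$th term of $H(\xi)$. Call $k$ *good* if $b_k>0$ and $b_{k+1}\le\frac32b_k$. At a good index $P(\xi>2^{k+1})\le\frac34P(\xi>2^k)$, so

$$\sum_{k\text{ good},\ 2^k>t}P(\xi>2^k)\le4P(\xi>t). \tag{5.2}$$

If $b_k>0$, there is a first good index $k+i\ge k$, since the $b_k$ are bounded. We then have

$$2^{-i}b_{k+i}\le b_k\le(\tfrac23)^ib_{k+i},$$

and hence $\eta_k\le(1+i)(\frac23)^i\eta_{k+i}$. These coefficients sum to 9, so $H(\xi)\le9\sum_{k\text{ good}}\eta_k$.

For $L\ge1$, consider the good $k$ with $2^{-L}b<b_k\le2^{1-L}b$. There are at most $2^L$ of them, and each has $\eta_k\le4\cdot2^{-L}bL^{1-\alpha}$. Since $2^k\ge b_k$, at most $2L$ of them have $2^k<2^Lb$. Let $\mathcal K_L$ be the set of the others, and let $M_L$ be its size.

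Call $L$ *rich* if $M_L\ge8\cdot2^{L/2}$, and put

$$\Sigma=\sum_{L\text{ rich}}2^{-L}bM_LL^{1-\alpha}.$$

Since $\sum_L2^{-L}L(2L+8\cdot2^{L/2})\le78$, we have

$$H(\xi)\le9(312\,b+4\Sigma). \tag{5.3}$$

For each rich $L$, take a copy of Example 5.1 with the integers $\mathcal K_L$ and with $u=2^{-L}b/4$. Its initial measure has mass at most

$$u\cdot L\cdot\frac2{2^Lb}=\tfrac12L4^{-L}.$$

These masses sum to less than 1, so the copies can be joined.

For $k\in\mathcal K_L$ we have $u2^{-k}\le\frac14P(\xi>2^k)$. Thus Lemma 5.2(a) and (5.2) show that the joined problem satisfies (a). By Lemma 5.2(b), and because $\log M_L\ge L/2$, every random Markov policy in it has $ER\ge\Sigma/576$.

Consider also a problem without choices. Chance draws $\xi$ and, if $\xi>0$, moves to a state at which the largest power of 2 less than $\xi$ is paid once. This problem satisfies (a), and $ER=b/2$.

By (5.3), the larger of $\Sigma/576$ and $b/2$ is at least $H(\xi)/26352$. So one of the two problems satisfies (b). □

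**COROLLARY 5.1.** *Let $\gamma>1$.*

(a) *If some policy has $E\,R(\log\log(4+R))^{1-\alpha}<\infty$, then some Markov policy has $ER<\infty$.*

(b) *Let $\psi\ge0$ be non-decreasing, with $\psi(t)=o((\log\log t)^{1-\alpha})$ as $t\to\infty$. There is a problem of the kind described in Theorem 5.2 in which some policy has $ER\psi(R)<\infty$, while every random Markov policy has $ER=\infty$. In particular, we may take $\psi=1$.*

PROOF. (a) If $R=0$ almost surely, apply Theorem 4.1 with $\xi=1$. Otherwise let $\xi$ have the law of $R$, and consider the terms of $H(\xi)$ with $|k|\ge2$. Those with $b_k<b/k^2$ are $O(|k|^{-4/3})$. The others are at most $b_k(1+2\log|k|)^{1-\alpha}$. These bounds are summable over negative $k$ because $b_k\le2^k$, and over positive $k$ by the hypothesis. So $H(\xi)<\infty$, and Theorem 4.1 applies.

(b) Choose $8\le M_1<M_2<\cdots$ with $\psi(4^{M_i})\le2^{-i}(\log M_i)^{1-\alpha}$. Let the $i$th copy of the example use the integers $M_i+1,\dots,2M_i$ and $u=M_i^{-1}(\log M_i)^{\alpha-1}$. Its initial mass is at most $2^{-M_i}$, so the copies can be joined. By Lemma 5.2, the $i$th copy contributes at most $2^{-i}$ to $E_\pi R\psi(R)$. It contributes at least $1/72$ to $ER$ under every random Markov policy. □

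**6. Additional results and comments.** The finite-horizon bound is not confined to powers. Let $C_N=c_1+\dots+c_N$.

**THEOREM 6.1.** *Let $\varphi$ be a continuous, concave, increasing and unbounded function on $[0,\infty)$, with $\varphi(0)=0$. Let $L=2\lceil\log N\rceil+6$. For any $\pi$ and $p$ there is a Markov policy $\sigma$ with*

$$E_\sigma\varphi(C_N)\le17L\,E_\pi\varphi(C_N/L).$$

PROOF. As in Theorem 4.2, we may suppose the right side is finite and positive. For $k\ge k_*$ let $w_k=2^k$, $\zeta_k=\varphi^{-1}(2^k)$ and $h_k(c)=w_kc/\zeta_k$. By concavity the $h_k$ decrease in $k$, and $\varphi(C_N)\le w_k+\sum_{n\le N}h_k(c_n)$ for every $k$.

Let $k_n$ be the least $k\ge k_*$ with $C_n\le L\zeta_k$. The total rent in mode $k$ is at most $Lw_k=F_k$. A mode $k>k_*$ is reached or passed only if $\varphi(C_N/L)>2^{k-1}$. By (2.1), $\Gamma\le F_{k_*}+8L\,E_\pi\varphi(C_N/L)$. Apply Lemma 4.1(b) with $k_*$ sufficiently negative. □

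When the examples of Theorem 5.2 and Corollary 5.1 are read as statements about $EC^\alpha$, with $0<\alpha<1$, the costs may be taken to be at most 1. Subdivide all the transitions belonging to one index $j$ into the same large number of stages, and spread each cost evenly over them. This changes neither $C$ nor the proof of Lemma 5.1.

Discounting by a fixed factor $\beta>0$ does not make the loss bounded. In Theorem 5.1 we may record the stage $n$ in the state and multiply its cost by $\beta^{1-n}$. The problem remains finite, and its discounted costs are the original costs.

We have not tried to optimize the constants. We do not know whether the worst $N$-stage loss for $\gamma>1$, divided by $(\log N)^{1-\alpha}$, has a limit.
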